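\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Polynomial Lower Bound on the Accuracy Loss of Continuous Local Reductions from $k$-Player to $2$-Player Games}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Feige and Talgam-Cohen gave a direct reduction from $k$-player games with $n$ strategies per player to 2-player games. Even for a constant target accuracy, it asks for an equilibrium of the 2-player game with accuracy $n^{-\Theta(k)}$. We prove that a polynomial loss is inherent in reductions of this kind. Consider a deterministic reduction of size $\poly(n)$ with an arbitrary continuous decoder. Suppose that each output payoff is affine in the input payoffs or, more generally, is an average of $[0,1]$-valued $n^{1/100}$-Lipschitz functions of at most $n^{1/100}$ input payoffs each. Then for $k\ge3$ and large $n$, recovering a $0.01$-Nash equilibrium requires accuracy below $n^{-1/8}$. No complexity assumption is used. In the other direction, we construct an affine direct reduction for which accuracy $\poly(\epsilon/(k\log n))/n$ yields an $\epsilon$-well-supported Nash equilibrium. Thus the exponent of $n$ need not grow with $k$.
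\end{abstract}

\section{Introduction}

This paper concerns the accuracy that is lost when a normal form game with several players is simulated by a game with two. At inverse polynomial accuracy, both equilibrium problems are PPAD-complete \cite{DGP09,CDT09}. Feige and Talgam-Cohen \cite{FT10} connected them without passing through PPAD. They copy the payoffs of the $k$-player game $G$ into a fixed arrangement of gadgets, and recover an $\epsilon_k$-well-supported equilibrium of $G$ by renormalizing parts of an $\epsilon_2$-well-supported equilibrium of the resulting bimatrix game. Their guarantee is $\epsilon_2=\poly(\epsilon_k/|G|)$.

This guarantee says little about constant accuracy, where both problems have quasi-polynomial algorithms \cite{LMM03}. Could better gadgets make $\epsilon_2$ independent of the number $n$ of strategies, or at least $n^{-o(1)}$? We show that they cannot, already for three players. The lower bound covers all deterministic polynomial-size reductions whose payoffs are affine in the input and whose decoder is continuous. It also covers a wider class, in which payoffs are averages of Lipschitz functions of few input payoffs. The decoder may inspect the whole input game and use unlimited computation. We complement this with a direct reduction whose loss is nearly linear in $n$ for every fixed $k$.

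The lower bound exploits linearity. In a bimatrix game, if some strategies are nearly optimal against each of two profiles, they are nearly optimal against every mixture of the two. With three players this fails. Split the strategies of players 1 and 2 into two sides, and give player 3 an \emph{alarm}: a strategy that pays when the other two choose different sides. The alarm is worthless if both use the first side or both use the second, but it is profitable in between.

Our task is to hide such an alarm from the reduction. We draw two sparse samples from one equilibrium of the bimatrix game. Locality lets each sample monitor only a small set of strategies of players 1 and 2, which we call its \emph{footprint}. A fixed point argument produces an input game in which the relevant parts of the two footprints are disjoint. A counting argument then finds a strategy of player 3 whose payoffs can be redrawn at random without disturbing either sample. Because the footprints are disjoint, two such draws can be glued into one alarm that both samples accept.

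\subsection{Preliminaries}

We write $[n]=\{1,\dots,n\}$, and $x=y\pm z$ means $|x-y|\le z$. The symbols $\tilde O$ and $\tilde\Omega$ suppress powers of $\ln n$.

\paragraph{Normal Form Games}
A game $G$ has $k$ players with pure strategies $[n]$ and payoff functions $G^i:[n]^k\to[0,1]$. Thus the games of a given format form a cube of dimension $|G|=kn^k$, which we equip with the maximum norm. The two players of a bimatrix game may have different numbers of pure strategies.

\paragraph{Polymatrix Games}
In a polymatrix game, player $i$ has a matrix $M^{i,i'}$ for each other player $i'$. Her vector of expected payoffs against mixed strategies $p^{i'}$ is $\sum_{i'}M^{i,i'}p^{i'}$. The game is \emph{bipartite} if the players form two groups with no interaction inside a group.

\paragraph{Approximate Equilibria}
A mixed profile is an \emph{$\epsilon$-Nash equilibrium} if no player gains more than $\epsilon$ by deviating. It is an \emph{$\epsilon$-well-supported Nash equilibrium} ($\epsilon$-WSNE) if each pure strategy that is used earns within $\epsilon$ of a best response. The second condition implies the first. As in \cite{FT10}, $\epsilon$-$k$NASH is the problem of finding an $\epsilon$-WSNE of a $k$-player game.

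\subsection{Our Results}

\begin{definition}[Reduction]\label{def:reduction}
Fix $k$ and $n$. A \emph{reduction} from $\epsilon_k$-$k$NASH to $\epsilon_2$-$2$NASH consists of two deterministic maps. The first assigns to each game $G$ a bimatrix game $R(G)$ with payoffs in $[0,1]$ and with strategy sets that do not depend on $G$. The second, the \emph{decoder}, assigns to each $G$ and each $\epsilon_2$-WSNE $w$ of $R(G)$ an $\epsilon_k$-WSNE $D(G,w)$ of $G$. The \emph{size} $N$ of the reduction is the total number of pure strategies of $R(G)$.
\end{definition}

Following \cite{FT10}, a reduction is \emph{direct} if each player of $G$ is represented by $n$ designated strategies of one player of $R(G)$, and the decoder renormalizes their probabilities. The designation is the same for all $G$. Such a decoder is continuous on its domain.

\begin{definition}[Local and Affine Reductions]\label{def:local}
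A reduction is \emph{$T$-local} if each payoff of $R(G)$ is a fixed convex combination of finitely many functions of $G$, called \emph{terms}, where each term takes values in $[0,1]$, depends on at most $T$ payoffs of $G$, and is $T$-Lipschitz. It is \emph{affine} if each payoff of $R(G)$ is an affine function of $G$.
\end{definition}

Every affine reduction is $1$-local. Indeed, an affine map from the cube to $[0,1]$ can be written as $c+\sum_e c_e\ell_e$, where $c_e\ge0$ and $\ell_e$ is either the payoff $G_e$ or $1-G_e$. Its minimum is $c\ge0$ and its maximum is $c+\sum_e c_e\le1$. So it is a convex combination of the $\ell_e$ and the constants $0$ and $1$. The reduction of \cite{FT10} is affine and direct, since each payoff it writes is a constant or a rescaled input payoff.

\begin{theorem}[Main]\label{thm:main}
Let $n$ be sufficiently large and let $k\ge3$. Every $n^{1/100}$-local reduction from $0.01$-$k$NASH to $\epsilon_2$-$2$NASH that has a continuous decoder and size $N\le\exp(10^{-5}\ln^2n)$ satisfies
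\[
\epsilon_2<n^{-1/8}.
\]
This remains true if the decoder only has to return a $0.01$-Nash equilibrium.
\end{theorem}

\begin{theorem}[Nearly Linear Loss]\label{thm:upper}
For all $k,n\ge2$ and $0<\epsilon_k<1$ there is an affine direct reduction from $\epsilon_k$-$k$NASH to $\epsilon_2$-$2$NASH with
\[
\epsilon_2=\frac1n\cdot\poly\Big(\frac{\epsilon_k}{k\log n}\Big).
\]
It is computable in time polynomial in the input size and in $1/\epsilon_k$.
\end{theorem}

\begin{corollary}
Fix $k\ge3$ and $0<\epsilon_k\le0.01$. For large $n$, the best $\epsilon_2$ attainable by polynomial-size affine direct reductions lies between $n^{-1-o(1)}$ and $n^{-1/8}$.
\end{corollary}

\begin{proof}
Such reductions are $1$-local and have continuous decoders, so Theorem~\ref{thm:main} applies. Theorem~\ref{thm:upper} gives the other bound.
\end{proof}

Sections~\ref{sec:footprints}--\ref{sec:plant} prove Theorem~\ref{thm:main}, and Section~\ref{sec:upper} proves Theorem~\ref{thm:upper}. We have not optimized the constants, and we do not determine the exponent between $1/8$ and $1$. Theorem~\ref{thm:main} makes no claim about randomized or discontinuous reductions. Some restriction is to be expected in an unconditional bound: if PPAD were tractable, a general polynomial-time reduction could simply solve its input.

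\subsection{Related Work}

The closest work is \cite{FT10}, which builds on the gadgets of Goldberg and Papadimitriou \cite{GP06}. Earlier, Bubelis \cite{Bub79} reduced $k$ players to three while preserving exact equilibria. Wright, Jiang and Leyton-Brown \cite{WJL11} discuss the practical cost of solving multiplayer games through a reduction to two players. We know of no published polynomial lower bound on the accuracy loss of such reductions.

\paragraph{Equilibria with constant accuracy}
Rubinstein \cite{Rub16} proved that bimatrix games require quasi-polynomial time at some constant accuracy, assuming the exponential time hypothesis for PPAD. Unconditional lower bounds are known for oblivious algorithms \cite{DP09} and for communication protocols \cite{GR18}. These results bound the cost of solving a game, whereas ours limits simulations of one game by another. Deng, Li, Wang and Zhang \cite{DLWZ26} go in the opposite direction and increase the permitted error by adding players.

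\paragraph{Sources of the techniques}
Sampling from an equilibrium is due to Alth\"ofer \cite{Alt94} and to Lipton, Markakis and Mehta \cite{LMM03}. Lemma~\ref{lem:coding} is a weighted form of the satisfiability coding lemma of Paturi, Pudl\'ak and Zane \cite{PPZ99}, and uses their proof. Steering an equilibrium by bonuses to individual strategies is in the spirit of the structure theorem of Kohlberg and Mertens \cite{KM86}. Section~\ref{sec:upper} uses generalized Matching Pennies \cite{GP06}, averaging over brittle comparisons \cite{DGP09,FT10}, and the standard quadratic scoring rule.

\section{Footprints of Sparse Profiles}\label{sec:footprints}

In this section we bound what a sparse profile of $R(G)$ can detect about $G$. Through Section~\ref{sec:plant}, suppose that $(R,D)$ is a counterexample to Theorem~\ref{thm:main}, with a decoder that returns $0.01$-Nash equilibria. By restricting the decoder we may assume $\epsilon_2=n^{-1/8}$. Set
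\[
T=n^{1/100},\qquad \epsilon=\frac{\epsilon_2}{12},\qquad s=\lceil\epsilon^{-2}\ln^3n\rceil,\qquad K=\Big\lfloor\frac{\ln n}{2000}\Big\rfloor,\qquad z=4Ks .
\]
Both $s$ and $z$ are $\tilde O(n^{1/4})$. For large $n$,
\begin{equation}\label{eq:K}
N\le n^{0.05K}\qquad\text{and}\qquad 0.01^{4K}\ge n^{-0.01}.
\end{equation}

The letters $\sigma,\tau$ denote pure strategies of the bimatrix game, and $u_G(\sigma,w)$ is the expected payoff of $\sigma$ against the profile $w$ in $R(G)$. It is linear in $w$. A \emph{sample} is a profile in which each of the two players is uniform over a multiset of $s$ strategies. We call the elements of $[n]$ \emph{labels}. A payoff of $G$ \emph{mentions} the label $a$ if player 1 or player 2 plays $a$ in the corresponding pure profile.

\begin{lemma}[Footprints]\label{lem:footprint}
There is a set $U\subseteq[n-1]$ of size $m=\Theta(n^{0.55})$, and for each sample $w$ a set $Z(w)\subseteq U$ of size at most $z$, with the following property. For each $\sigma$ there is a set $H\subseteq U\setminus Z(w)$ of size at most $2K$ such that
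\[
|u_G(\sigma,w)-u_{G'}(\sigma,w)|\le\epsilon
\]
whenever $G$ and $G'$ differ only in payoffs that mention a label of $U\setminus(Z(w)\cup H)$.
\end{lemma}

\subsection{Construction}

Consider the payoff of $\sigma$ against a strategy $\tau$ of the other player. The \emph{weight} of a label $a$ for $(\sigma,\tau)$ is the total coefficient of the terms that depend on a payoff mentioning $a$. These weights sum to at most $2T$. Let $\lambda=\epsilon/\ln^3n$. A label is \emph{heavy} for $(\sigma,\tau)$ if its weight is at least $\lambda$, and \emph{light} otherwise.

\begin{claim}[Random Labels]\label{cla:U}
There is a set $U\subseteq[n-1]$ of size $\Theta(n^{0.55})$ such that:
\begin{enumerate}
\item[(a)] for each pair $(\sigma,\tau)$, the light labels in $U$ have total weight at most $\epsilon$;
\item[(b)] for each set of $x\le4s$ pure strategies, at most $Kx$ labels in $U$ are heavy for some pair from that set.
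\end{enumerate}
\end{claim}

\begin{proof}
Put each label of $[n-1]$ in $U$ independently with probability $\rho=n^{-0.45}$. The size is as stated with probability $1-o(1)$.

The total weight in (a) is a sum of independent variables in $[0,\lambda]$ with mean at most $2T\rho\le\epsilon/6$. By the Chernoff bound, it exceeds $\epsilon$ with probability at most $2^{-\epsilon/\lambda}=2^{-\ln^3n}$. There are at most $N^2=e^{O(\ln^2n)}$ pairs.

For a fixed set of $x\ge1$ strategies, at most $h=2Tx^2/\lambda$ labels are heavy for one of its pairs. The probability that at least $Kx$ of them fall in $U$ is at most
\[
\Big(\frac{eh\rho}{Kx}\Big)^{Kx}\le\Big(\frac{8eTs\rho}{\lambda}\Big)^{Kx}\le n^{-0.06Kx},
\]
because $Ts\rho/\lambda=\tilde O(n^{-0.065})$. By \eqref{eq:K} there are at most $n^{0.05Kx}$ such sets. Hence (b) fails with probability at most $\sum_{x\ge1}n^{-0.01Kx}=o(1)$.
\end{proof}

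Fix this $U$. Given a sample $w$, let $V(\sigma)$ be the set of labels in $U$ that are heavy for $(\sigma,\tau)$ for some $\tau$ in the support of $w$. Start with $Z=\emptyset$. As long as some $\sigma$ has $|V(\sigma)\setminus Z|>2K$, add $V(\sigma)$ to $Z$ for the first such $\sigma$. The final set is $Z(w)$.

\subsection{Correctness}

\begin{proof}[Proof of Lemma~\ref{lem:footprint}]
Apply Claim~\ref{cla:U}(b) to the support of $w$ together with the strategies chosen by the process. It shows that $|Z|\le4Ks$ during the first $2s$ steps. Each step adds more than $2K$ labels, so the process stops in fewer than $2s$ steps and $|Z(w)|\le z$.

Given $\sigma$, let $H=V(\sigma)\setminus Z(w)$. For each $\tau$ in the support of $w$, the labels of $U\setminus(Z(w)\cup H)$ are light for $(\sigma,\tau)$. By Claim~\ref{cla:U}(a), the terms that can distinguish $G$ from $G'$ have total coefficient at most $\epsilon$. Each of them changes by at most $1$. Averaging over $\tau$ completes the proof.
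\end{proof}

\section{Separating Two Footprints}\label{sec:separate}

In this section we define the hard games. We then find two samples of a common equilibrium whose footprints meet only in labels that the game has switched off.

\subsection{Alarm Games}

A \emph{type} is a pair $(Y,t)$ with $Y\subseteq U$ and $t\in[0,2]$. It determines the matrix
\[
M^{Y,t}(a,b)=
\begin{cases}
0&\text{if }\one[a\in Y]+\one[b\in Y]=0,\\
\min\{t,1\}&\text{if }\one[a\in Y]+\one[b\in Y]=1,\\
\min\{t,2-t\}&\text{if }\one[a\in Y]+\one[b\in Y]=2.
\end{cases}
\]
This matrix is zero at $t=0$. It is the OR of the two membership bits at $t=1$, and their XOR at $t=2$.

The game $G(\psi,\theta,\omega)$ has three parameters: a function $\psi:[n]\to[0,1]$ that vanishes outside $U$, a number $\theta\in[0,1]$, and a list $\omega=(\omega_1,\dots,\omega_{n-1})$ of types. When the first three players choose $a,b,c$:
\begin{itemize}
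\item player 1 receives $\psi(a)/2+\theta\cdot\one[a=n,\ c\ne n]$;
\item player 2 receives $\psi(b)$;
\item player 3 receives $1/5$ if $c=n$, and $\one[a=n]+\psi(a)\psi(b)M^{\omega_c}(a,b)$ otherwise.
\end{itemize}
Any further players receive $0$. All payoffs lie in $[0,1]$, since $\psi(n)=0$. The strategies $c<n$ of player 3 are the \emph{alarms}. When $\theta=1$, an alarm draws player 1 to strategy $n$, which in turn makes all alarms profitable.

Given mixed strategies $p,q,r$ of the first three players, let $P=\sum_ap_a\psi(a)$ and $Q=\sum_bq_b\psi(b)$. Let $v$ be the expected payoff of the best alarm. Note that $v\ge p_n$.

\begin{lemma}[Equilibria of Alarm Games]\label{lem:alarm}
If $\max\psi=1$, then in every $0.01$-Nash equilibrium of $G(\psi,\theta,\omega)$:
\begin{enumerate}
\item[(a)] $P\ge0.98-p_n$ and $Q\ge0.99$;
\item[(b)] if $v\le0.16$ or $\theta=0$, then $p_n\le0.04$;
\item[(c)] if $v\ge0.24$ and $\theta=1$, then $p_n\ge0.96$.
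\end{enumerate}
\end{lemma}

\begin{proof}
Let $\psi(a^*)=1$. Player 1 gains $(1-p_n-P)/2$ by moving to $a^*$ all her probability outside $n$. Player 2 gains $1-Q$ by playing $a^*$. This gives (a).

If $v\le0.16$, each alarm loses at least $0.04$ compared with strategy $n$, so $1-r_n\le1/4$. In this case, and also when $\theta=0$, strategy $n$ of player 1 earns at most $1/4$ while $a^*$ earns $1/2$. This gives (b).

If $v\ge0.24$, then $r_n\le1/4$. When $\theta=1$, strategy $n$ of player 1 therefore earns at least $3/4$, and her other strategies earn at most $1/2$. This gives (c).
\end{proof}

A \emph{state} is a pair $(G,w)$, where $G=G(\psi,1,\omega)$ with $\max\psi=1$ and $w$ is an $\epsilon_2$-WSNE of $R(G)$. The state is \emph{quiet} if the decoded profile $D(G,w)$ has $p_n<1/2$.

\begin{corollary}[Quiet Paths]\label{cor:quiet}
In the decoded profile of a quiet state, every alarm earns less than $0.24$. A continuous path of states that starts at a quiet state contains only quiet states.
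\end{corollary}

\begin{proof}
By Lemma~\ref{lem:alarm}(c), every state has either $p_n\le v<0.24$ or $p_n\ge0.96$. The decoder is continuous, so a path cannot pass from one case to the other.
\end{proof}

\subsection{Pairs of Samples}

Let $w_1,w_2$ be samples. A \emph{comparison} is a triple $(i,\sigma,\sigma')$, where $i\in\{1,2\}$, $\sigma$ is used in $w_1$ or in $w_2$, and $\sigma'$ belongs to the same player as $\sigma$. Its \emph{value} in $G$ is $u_G(\sigma',w_i)-u_G(\sigma,w_i)$. Let $\Delta_i(G)$ be the largest value of a comparison with first entry $i$. The linearity of $u_G$ gives the following.

\begin{fact}[Mixing]\label{fact:mix}
If $\Delta_i(G)\le\epsilon_2$, then $w_i$ is an $\epsilon_2$-WSNE of $R(G)$. If this inequality holds for both $i$, then every convex combination of $w_1$ and $w_2$ is an $\epsilon_2$-WSNE of $R(G)$.
\end{fact}

Let $\eta=1/\lceil T/\epsilon\rceil=\Theta(n^{-0.135})$. Changing the payoffs of $G$ by at most $\eta$ changes those of $R(G)$ by at most $\epsilon$.

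\begin{lemma}[Separated Samples]\label{lem:separate}
Let $\omega$ be a list of types $(Y_j,t_j)$ with all $|Y_j|\le0.016m$. There are samples $w_1,w_2$ and a function $\psi$, whose values are multiples of $\eta$ and whose maximum is $1$, such that for $G=G(\psi,1,\omega)$:
\begin{enumerate}
\item[(a)] $\psi$ vanishes on $Z(w_1)\cap Z(w_2)$;
\item[(b)] $\Delta_1(G),\Delta_2(G)\le6\epsilon$;
\item[(c)] the state $(G,w_1)$ is quiet.
\end{enumerate}
\end{lemma}

\subsection{Correctness}

The idea is to switch off every label that is likely to appear in a footprint. Doing so changes the game, and hence the equilibrium and its footprints, so we take a fixed point.

\begin{proof}[Proof of Lemma~\ref{lem:separate}]
For a profile $w$, draw a random sample by making $s$ independent draws from each of its two mixed strategies. Let $\alpha_w(a)$ be the probability that $a$ lies in the footprint of this sample. Then $\alpha_w(a)$ is a polynomial in $w$, and $\sum_a\alpha_w(a)\le z$.

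The domain of $D$ is closed. By Tietze's theorem, followed by projection onto the product of simplices, $D$ extends continuously to all pairs $(G,w)$. Let $\phi$ equal $1$ on $(-\infty,1/2]$, equal $0$ on $[1,\infty)$, and be linear in between.

Given $(\psi,\theta,w)$, let $G=G(\psi,\theta,\omega)$, and let $p,q$ be the first two strategies of $D(G,w)$. Define
\[
\psi'(a)=\phi\Big(4z\,\alpha_w(a)+\frac m5(p_a+q_a)\Big)\quad(a\in U),
\qquad
\theta'=\phi\Big(\frac{p_n}{0.08}\Big).
\]
Let $w'$ be the image of $w$ under Nash's map for $R(G)$. That map is jointly continuous in the payoffs and the profile, and its fixed points are the exact equilibria \cite{Nas51}. By Brouwer's theorem, $(\psi,\theta,w)\mapsto(\psi',\theta',w')$ has a fixed point. There $w$ is an equilibrium of $R(G)$, so $D(G,w)$ is a $0.01$-Nash equilibrium of $G$.

\emph{The fixed point is a quiet state.}
The $m$ arguments of $\phi$ in the definition of $\psi'$ sum to at most $4z^2+2m/5<m/2$, since $z^2=\tilde O(n^{1/2})$. Hence $\max\psi=1$. Moreover,
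\begin{equation}\label{eq:light}
\psi(a)>0\quad\Longrightarrow\quad \alpha_w(a)<\frac1{4z}\ \text{ and }\ p_a+q_a<\frac5m .
\end{equation}
If $p_n\ge0.08$, then $\theta=0$, contrary to Lemma~\ref{lem:alarm}(b). So $p_n<0.08$, and alarm $j$ earns at most
\[
p_n+\sum_{a\in Y_j:\ \psi(a)>0}(p_a+q_a)\le0.08+0.016m\cdot\frac5m=0.16 .
\]
Lemma~\ref{lem:alarm}(b) now gives $p_n\le0.04$. Thus $\theta=1$, and $(G,w)$ is a quiet state.

\emph{Sampling.}
Draw two independent samples $w_1,w_2$ from $w$. By \eqref{eq:light}, the expected number of labels with $\psi(a)>0$ in both footprints is
\[
\sum_{a:\ \psi(a)>0}\alpha_w(a)^2\le\frac1{4z}\sum_a\alpha_w(a)\le\frac14 .
\]
By Hoeffding's inequality, $u_G(\sigma,w_i)=u_G(\sigma,w)\pm\epsilon$ for all $\sigma$ and $i$, except with probability $4Ne^{-2s\epsilon^2}=o(1)$. Fix samples that satisfy these estimates and (a).

\emph{Rounding.}
Round $\psi$ down to multiples of $\eta$. This preserves (a) and $\max\psi=1$. Move $\psi$ linearly to its rounded value, and at the same time move $w$ linearly to $w_i$. The input payoffs change by at most $2\eta$. Hence the expected payoff of each $\sigma$ stays within $2\epsilon+\epsilon$ of its initial value. Every strategy in the support of $w$ was a best response, so it stays within $6\epsilon$ of one. Both samples are supported on such strategies. This proves (b), and shows that the motion is a path of states. Corollary~\ref{cor:quiet} gives (c).
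\end{proof}

\section{Planting an Unnoticed Alarm}\label{sec:plant}

In this section we alter one alarm without disturbing the two samples, and deduce Theorem~\ref{thm:main}. We write $\omega[j\to\mu]$ for the list $\omega$ with its $j$'th entry replaced by $\mu$.

\begin{lemma}[Planting]\label{lem:plant}
There are $\omega,\psi,w_1,w_2$ as in Lemma~\ref{lem:separate}, an index $j$ with $t_j=0$, and a partition of $S=\{a:\psi(a)>0\}$ into sets $S_1,S_2$ such that the games
\[
G_{i,t}=G\big(\psi,1,\omega[j\to(S_i,t)]\big)
\]
satisfy $\Delta_i(G_{i,t})\le\epsilon_2$ for $i=1,2$ and all $t\in[0,2]$.
\end{lemma}

\subsection{A Coding Lemma}

\begin{lemma}[Coding, after \cite{PPZ99}]\label{lem:coding}
Let $\mathcal D$ be a distribution on a finite set $\Omega$. Consider a system of constraints on $\Omega^J$, each involving at most $W$ coordinates. For a solution $\omega$, let $\beta_j(\omega)$ be the probability over $\mu\sim\mathcal D$ that $\omega[j\to\mu]$ is not a solution. Then the solutions with $\sum_j\beta_j(\omega)\ge B$ have $\mathcal D^J$-measure at most $e^{-B/W}$.
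\end{lemma}

\begin{proof}
Order the coordinates uniformly at random and generate their values in that order. At coordinate $j$, exclude each value that, together with the earlier values, violates a constraint whose last coordinate is $j$. Draw from $\mathcal D$ conditioned on the remaining values, and abort if they have measure zero.

Fix a solution $\omega$ of positive measure. Let $e_j$ be the measure excluded at $j$ when the earlier values agree with $\omega$. Given the order, $\omega$ is generated with probability
\[
\mathcal D^J(\omega)\prod_j(1-e_j)^{-1}\ge\mathcal D^J(\omega)\exp\Big(\sum_je_j\Big).
\]
A constraint violated by $\omega[j\to\mu]$ must involve $j$, and $j$ is its last coordinate with probability at least $1/W$. So $\mathbb E[e_j]\ge\beta_j(\omega)/W$. By Jensen's inequality, $\omega$ is generated with overall probability at least $\mathcal D^J(\omega)\exp(\sum_j\beta_j(\omega)/W)$. These probabilities sum to at most $1$.
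\end{proof}

\subsection{Construction}

Let $\mathcal D$ be the following distribution on types $(Y,t)$. The set $Y$ contains each label of $U$ independently with probability $0.01$. Independently, $t=0$ with probability $1/2$, and otherwise $t$ is uniform on $\{\eta,2\eta,\dots,2\}$.

With probability $1-o(1)$, a list $\omega\sim\mathcal D^{n-1}$ has all $|Y_j|\le0.016m$ and has at least $n/3$ indices with $t_j=0$. To each such list, attach a triple $(\psi,w_1,w_2)$ from Lemma~\ref{lem:separate}. The number of possible triples is at most $(1+1/\eta)^mN^{4s}$. So one triple is attached to a set $\mathcal A$ of lists with
\begin{equation}\label{eq:large}
\mathcal D^{n-1}(\mathcal A)\ge\exp\big(-\tilde O(n^{0.55})\big).
\end{equation}
Fix this triple. Say that a list $\omega'$ is \emph{accepted} if every comparison has value at most $8\epsilon$ in $G(\psi,1,\omega')$.

\begin{claim}[A Free Alarm]\label{cla:free}
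There are $\omega\in\mathcal A$ and $j$ with $t_j=0$ such that $\omega[j\to\mu]$ is accepted with probability at least $1-n^{-0.15}$ over $\mu\sim\mathcal D$.
\end{claim}

\begin{proof}
With $\psi$ fixed, each input payoff depends on at most one entry of the list. The value of a comparison is therefore an average of $[-1,1]$-valued functions, each a difference of two terms and each depending on at most $2T$ entries. Estimate this value by the mean of $s$ such functions, chosen independently according to their coefficients. The estimate depends on at most $W=2Ts=\tilde O(n^{0.26})$ entries.

Call a list \emph{misjudged} if some estimate errs on it by more than $\epsilon$. By Hoeffding's inequality, a fixed list is misjudged with probability at most $4N^2e^{-s\epsilon^2/2}\le n^{-10}$. For each $\omega$, the quantity
\[
\one[\omega\text{ is misjudged}]+\sum_j\Pr_\mu\big[\omega[j\to\mu]\text{ is misjudged}\big]
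\]
thus has expectation at most $n^{-9}$. By averaging and Markov's inequality, we can fix the estimates so that this quantity is at most $2n^{-9}$ on a subset $\mathcal A'\subseteq\mathcal A$ of at least half the measure.

Consider the system requiring every estimate to be at most $7\epsilon$. By Lemma~\ref{lem:separate}(b), each $\omega\in\mathcal A'$ is a solution. A list that is neither accepted nor misjudged is not a solution. If the claim fails, then each $\omega\in\mathcal A'$ has $\beta_j(\omega)\ge n^{-0.15}/2$ for at least $n/3$ indices $j$. Lemma~\ref{lem:coding} gives
\[
\mathcal D^{n-1}(\mathcal A')\le\exp\Big(-\frac{n^{0.85}}{6W}\Big)=\exp\big(-\tilde\Omega(n^{0.59})\big),
\]
contradicting \eqref{eq:large}.
\end{proof}

Fix these $\omega$ and $j$. Call $Y\subseteq U$ \emph{good} if $\omega[j\to(Y,t)]$ is accepted for every $t\in\{0,\eta,\dots,2\}$, and \emph{bad} otherwise. Each such $t$ has probability at least $\eta/4$ under $\mathcal D$. So a random $Y$ is bad with probability at most $4n^{-0.15}/\eta=O(n^{-0.015})$. By \eqref{eq:K}, this is less than $0.01^{4K}$ for large $n$.

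Let $Z_i=Z(w_i)\cap S$. By averaging, there is a set $B_i\subseteq Z_i$ with
\begin{equation}\label{eq:pattern}
\Pr[\,Y\text{ is bad}\mid Y\cap Z_i=B_i\,]<0.01^{4K}.
\end{equation}
The sets $Z_1$ and $Z_2$ are disjoint by Lemma~\ref{lem:separate}(a). We can therefore realize both patterns in one partition. Put
\[
S_1=B_1\cup(Z_2\setminus B_2),\qquad S_2=S\setminus S_1 .
\]
Then $S_i\cap Z_i=B_i$ for $i=1,2$.

\subsection{Correctness}

\begin{proof}[Proof of Lemma~\ref{lem:plant}]
Fix a comparison $(i,\sigma,\sigma')$. Let $H$ be the union of the sets that Lemma~\ref{lem:footprint} gives for $\sigma$ and $\sigma'$ against $w_i$. Then $|H|\le4K$ and $H$ is disjoint from $Z_i$. Conditioned on $Y\cap Z_i=B_i$, a random $Y$ agrees with $S_i$ on $H$ with probability at least $0.01^{4K}$. By \eqref{eq:pattern}, some good $Y$ agrees with $S_i$ on all of $Z_i\cup H$.

Put the type $(Y,t)$ in position $j$. The comparison has value at most $8\epsilon$ when $t$ is a multiple of $\eta$, and hence at most $10\epsilon$ for every $t\in[0,2]$. Now replace $Y$ by $S_i$. Since $\psi$ vanishes outside $S$, this changes only payoffs that mention a label of $S\setminus(Z(w_i)\cup H)$. By Lemma~\ref{lem:footprint}, each of the two expected payoffs in the comparison changes by at most $\epsilon$. The value in $G_{i,t}$ is thus at most $12\epsilon=\epsilon_2$.
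\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the objects of Lemma~\ref{lem:plant}. Since $t_j=0$, we have $G_{1,0}=G(\psi,1,\omega)$, so the state $(G_{1,0},w_1)$ is quiet. Since $S_1$ and $S_2$ are complementary in $S$, and XOR is unchanged by negating both bits, we have $G_{1,2}=G_{2,2}$. Consider the path
\[
(G_{1,0},w_1)\ \to\ (G_{1,1},w_1)\ \to\ (G_{1,2},w_1)\ \to\ (G_{2,2},w_2)\ \to\ (G_{2,1},w_2).
\]
The third leg keeps the game fixed and moves linearly from $w_1$ to $w_2$. The other legs vary $t$. By Lemma~\ref{lem:plant} and Fact~\ref{fact:mix}, this is a path of states. By Corollary~\ref{cor:quiet}, alarm $j$ earns less than $0.24$ in every decoded profile along it. Lemma~\ref{lem:alarm}(a) shows that these profiles also satisfy
\begin{equation}\label{eq:half}
p_n+\frac{PQ}2\ge p_n+0.495\,(0.98-p_n)>0.48 .
\end{equation}

Let $P_i=\sum_{a\in S_i}p_a\psi(a)$ and $Q_i=\sum_{b\in S_i}q_b\psi(b)$. In $G_{i,1}$, alarm $j$ earns at least $p_n+PQ_i$, so \eqref{eq:half} forces $Q_i<Q/2$. Thus $Q_1<Q_2$ at $(G_{1,1},w_1)$, and $Q_2<Q_1$ at $(G_{2,1},w_2)$. By continuity, $Q_1=Q_2$ at some state between these two. There $t\ge1$, so alarm $j$ earns at least
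\[
p_n+P_1Q_2+P_2Q_1=p_n+\frac{PQ}2>0.48,
\]
a contradiction.
\end{proof}

\section{A Direct Reduction with Nearly Linear Loss}\label{sec:upper}

In this section we prove Theorem~\ref{thm:upper}; the notation is independent of Sections~\ref{sec:footprints}--\ref{sec:plant}. The reduction of \cite{FT10} uses a separate player for each entry of a product distribution. Here a single player holds an entire distribution, which only has to be accurate on the payoff functions of $G$.

\subsection{Bipartite Polymatrix Games}

Call a polymatrix game \emph{bounded} if $\sum_{i'}\max_\tau|M^{i,i'}[\sigma,\tau]|\le3$ for each player $i$ and each of her strategies $\sigma$. We need the following form of the Matching Pennies construction, whose loss does not depend on the number of strategies.

\begin{lemma}[Bipartite to Bimatrix]\label{lem:blocks}
Let $0<\gamma\le1$. A bounded bipartite polymatrix game with at most $m$ players per group can be mapped affinely to a bimatrix game with payoffs in $[0,1]$ and one block of strategies per player. Normalizing the blocks of any $\gamma^2/(40000m)$-WSNE of the bimatrix game gives a $\gamma$-WSNE of the polymatrix game.
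\end{lemma}

\begin{proof}
Pad each group to $m$ players with one-strategy dummies, and number each group by $[m]$. Give the strategies of one group to the row player and those of the other to the column player. Let $\xi=\gamma/100$. When blocks $i$ and $i'$ are played, the row player receives $\one[i=i']$ and the column player receives $-\one[i=i']$. Each also receives $\xi$ times her bilateral payoff. All payoffs lie in $[-2,2]$, so before rescaling to $[0,1]$ we must consider a $\xi^2/m$-WSNE.

Let $X_i,Y_i$ be the block masses of the two players, and let $\bar X,\bar Y\ge1/m$ be their maxima. The bilateral payoffs contribute at most $3\xi\bar Y$ in absolute value to each row, and at most $3\xi\bar X$ to each column. Hence
\[
X_i>0\ \Rightarrow\ Y_i\ge(1-7\xi)\bar Y,
\qquad
Y_i>0\ \Rightarrow\ X_i\le\min_{i'}X_{i'}+7\xi\bar X .
\]
Apply both implications to a block with $X_i=\bar X$. This gives $\min_iX_i\ge(1-7\xi)\bar X>0$, and then $\min_iY_i\ge(1-7\xi)\bar Y$. So all block masses are $(1\pm8\xi)/m$.

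Up to a constant depending on its block, a strategy with polymatrix payoff $u$ now earns $(\xi/m)(u\pm24\xi)$. The normalized blocks therefore form a $49\xi$-WSNE.
\end{proof}

\subsection{The Reduction}

Write $\epsilon=\epsilon_k$, and set
\[
\ell=\lceil\log_2n\rceil,\qquad \eta=1/\lceil200k^2\ell/\epsilon^2\rceil,\qquad \gamma=\eta^4 .
\]
Fix a binary tree of depth $\ell$ with leaves $[n]$, in which every internal node has a left and a right child. Let $\Theta=\{\eta^2,2\eta^2,\dots,\eta\}$, a set of $1/\eta$ thresholds.

A \emph{test} is a function obtained from some $\pm G^i$ by fixing a subset of its arguments. Tests are indexed by a sign, a player and a partial assignment, so there are $2k(n+1)^k$ of them. We extend each test linearly to signed measures. Let $\mathcal F_l$ consist of the tests that fix at least the arguments $l+1,\dots,k$. Let $\mathcal H_l$ consist of those that fix all arguments but $l$.

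For a signed measure $x$ on $[n]^l$, put $\|x\|_l=\max_{f\in\mathcal F_l}f(x)$. This is a seminorm in which any two distributions are at distance at most $1$. For every distribution $p$ on $[n]$,
\begin{equation}\label{eq:tensor}
\|x\otimes p\|_l\le\|x\|_{l-1}.
\end{equation}

We build a bipartite polymatrix game. The first group has two kinds of players.
\begin{itemize}
\item \emph{Mediators.} For each $l\in[k]$, internal node $u$ and $\theta\in\Theta$, there is a mediator with strategy set $[n]^l$. Her mixed strategy is $x_{l,u,\theta}$.
\item \emph{Output players.} For each $l\in[k]$, there is an output player with strategy set $[n]$. Her mixed strategy is $o^l$.
\end{itemize}
Let $x_{l,u}$ be the average of $x_{l,u,\theta}$ over $\theta$, and let $x_l=x_{l,\mathrm{root}}$. For a leaf $a$, let $x_{l,a}=x_{l-1}\otimes\delta_a$, where $\delta_a$ is the point mass at $a$ and $x_0$ is the point mass at the empty tuple. Finally, let $\pi^l(a)$ be the expected payoff in $G$ of strategy $a$ of player $l$ when the strategies of the others are drawn from $x_k$.

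The second group has three kinds of players.
\begin{itemize}
\item \emph{Selectors.} Selector $(l,u,\theta)$ chooses a leaf $a$ below $u$ and a test $f\in\mathcal F_l$. If $u'$ is the child of $u$ whose subtree contains $a$, her expected payoff is
\[
\pi^l(a)+\theta\cdot\one[u'\text{ is the right child}]+\eta^3f(x_{l,u,\theta}-x_{l,u'}).
\]
\item \emph{Relays.} For $l\in[k]$ and $a\in[n]$, relay $(l,a)$ chooses $v\in\{0,\eta,\dots,1\}$ and has expected payoff $2v\pi^l(a)-v^2$.
\item \emph{Auditors.} Auditor $l$ chooses $f\in\mathcal H_l$ and has expected payoff $f(o^l)-f(x_k)$.
\end{itemize}
A mediator who plays the tuple $\mathbf a$ receives $-f(\mathbf a)$, where $f$ is the test chosen by her selector. Output player $l$ who plays $a$ receives $v-(\epsilon/10)f(a)$, where $v$ is chosen by relay $(l,a)$ and $f$ by auditor $l$.

Each expected payoff is affine in the mixed strategies of the opposite group, and constants can be attached to any one opponent. The result is a bounded polymatrix game whose entries are affine in $G$, with at most $3kn/\eta$ players per group. We apply Lemma~\ref{lem:blocks} to it, and represent player $l$ of $G$ by the block of output player $l$.

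\subsection{Correctness}

Fix a $\gamma$-WSNE of the polymatrix game.

\begin{lemma}[Simulating a Product]\label{lem:product}
There are distributions $p^1,\dots,p^k$ on $[n]$ such that
\[
\|x_k-p^1\otimes\dots\otimes p^k\|_k\le3\eta k\ell,
\]
and every $a$ in the support of $p^l$ has $\pi^l(a)\ge\max\pi^l-\eta\ell$.
\end{lemma}

\begin{proof}
Fix $l$. For an internal node $u$, let $d_u$ be the maximum of $\pi^l$ in its left subtree minus the maximum in its right subtree. Let $u(\theta)$ be the right child if $\theta>d_u$, and the left child otherwise. Define $p_a=\delta_a$ at a leaf $a$, and $p_u=\eta\sum_\theta p_{u(\theta)}$ at an internal node. Put $p^l=p_{\mathrm{root}}$. Passing from $u$ to $u(\theta)$ lowers the maximum of $\pi^l$ by at most $\eta$. This proves the statement about supports.

For each $u$, all thresholds but at most one satisfy $|\theta-d_u|\ge\eta^2/2$. Consider such a threshold. Since $\eta^2/2>2\eta^3+\gamma$, the selector uses only leaves in the subtree of $u(\theta)$. Put $y=x_{l,u,\theta}-x_{l,u(\theta)}$, and let $\bar f$ be her average test. She could switch tests, so $\bar f(y)\ge\|y\|_l-\gamma/\eta^3$. The mediator could switch to $x_{l,u(\theta)}$, so $\bar f(y)\le\gamma$. Hence $\|y\|_l\le2\eta$.

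The exceptional threshold contributes at most $\eta$ to an average over $\Theta$. By induction on the height $h$ of $u$,
\[
\|x_{l,u}-x_{l-1}\otimes p_u\|_l\le3\eta h .
\]
Apply this at the root for $l=1,\dots,k$, and combine the estimates using \eqref{eq:tensor}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Every value $v$ used by relay $(l,a)$ satisfies $(v-\pi^l(a))^2\le\eta^2/4+\gamma\le\eta^2$. So her mean value is $\pi^l(a)\pm\eta$. It follows that every $a$ in the support of $o^l$ satisfies
\begin{equation}\label{eq:support}
\pi^l(a)\ge\max\pi^l-3\eta-\epsilon/5 .
\end{equation}

Let $\bar f$ be the average test of auditor $l$. Output player $l$ could switch to the distribution $p^l$ of Lemma~\ref{lem:product}, so
\[
(\epsilon/10)\,\bar f(o^l-p^l)\le\eta\ell+2\eta+\gamma\le4\eta\ell .
\]
Every $f\in\mathcal H_l$ has $f(x_k)=f(p^l)\pm3\eta k\ell$. The auditor's equilibrium condition therefore gives
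\[
\max_{f\in\mathcal H_l}f(o^l-p^l)\le\bar f(o^l-p^l)+6\eta k\ell+\gamma\le47\eta k\ell/\epsilon .
\]

By Lemma~\ref{lem:product}, the expected payoffs in $G$ against $(p^1,\dots,p^k)$ are within $3\eta k\ell$ of the vectors $\pi^l$. Replace each $p^l$ by $o^l$, one player at a time. Each replacement changes these payoffs by at most $47\eta k\ell/\epsilon$. So the expected payoffs against $(o^1,\dots,o^k)$ are within $50\eta k^2\ell/\epsilon\le\epsilon/4$ of the $\pi^l$. Together with \eqref{eq:support}, this shows that $(o^1,\dots,o^k)$ is an $\epsilon$-WSNE of $G$.

Lemma~\ref{lem:blocks} gives $\epsilon_2=\Omega(\eta^9/(kn))$, which has the required form. There are $O(kn/\eta)$ polymatrix players, each with $\poly(|G|,1/\eta)$ strategies. The bound on the running time follows.
\end{proof}

\end{document}
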